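# Minimal Riesz energy points and spherical neural networks adapted to a doubling weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The centers of a localized spherical neural network (SNN) can be placed at minimal Riesz energy points. In weighted approximation they should also follow the weight. We study $n$ points minimizing the Riesz $s$-energy in the field of a doubling probability measure $\mu$ on $\mathbf S^d$, $d\ge2$. We ask whether they are separated, and cover the sphere, at the scale of caps of $\mu$-measure $1/n$. For $-2<s\le0$ we prove this for every doubling measure, singular ones included. For positive $s$ below the reverse doubling exponent of $\mu$, we prove it under an explicit integral condition, and we show that this condition is also necessary when $s>d-2$. The condition can fail for polynomial weights. Whenever it holds, we obtain local cubature estimates and a Jackson-type inequality for SNNs in $L^p(\mu)$.

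*Keywords:* Spherical neural networks; Doubling weight; Minimal Riesz energy points; Separation and covering; Jackson-type inequality

## 1. Introduction

Data on the sphere are seldom equally important everywhere, and a good approximation model should spend its parameters where they matter. Spherical neural networks (SNNs),
$$N_n(x)=\sum_{i=1}^n c_i\,\sigma(u_i(x)),\qquad x\in\mathbf S^d,$$
suit this task because their hidden functions $u_i$ can be chosen to make the network localized.

Lin, Zeng, Xu, and Xu (2015) built such networks on minimal Riesz energy points and gave a Jackson-type inequality for a doubling weight $W$. Their nodes do not depend on $W$. Following Dai (2006), they also measure the error with a local average of $W$. Thus the weight has no influence on where the neurons are placed.

There is a natural way to give it such influence. Let $\mu$ be a probability measure, for example the one with density $W$. Put $g(r)=r^{-s}/s$, or $g(r)=-\log r$ if $s=0$, and minimize
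$$E(x_1,\dots,x_n)=\sum_{i\ne j}g(|x_i-x_j|)-2n\sum_{i=1}^n\int g(|x_i-y|)\,d\mu(y).\tag{1.1}$$
For uniform $\mu$ this is the usual Riesz problem. For $-2<s<0$ it is the kernel discrepancy problem behind halftoning (Gräf, Potts, & Steidl, 2012) and support points (Mak & Joseph, 2018). For $s=-1$, Stolarsky's (1973) identity shows that the minimizers are the least-squares hidden weights of the threshold network $n^{-1}\sum_iH(x\cdot x_i-b)$ fitted to $\int H(x\cdot y-b)\,d\mu(y)$. Here $H$ is the Heaviside function and $(x,b)\in\mathbf S^d\times[-1,1]$.

A localized network needs more than weak convergence of the nodes to $\mu$. It needs them to follow $\mu$ down to caps of measure $1/n$. The known results at that scale concern nondegenerate densities.

For uniform $\mu$, separation was proved in the range $d-2<s<d$ by Dahlberg (1978), Kuijlaars, Saff, and Sun (2007) and Dragnev and Saff (2007). Bilyk, Kryvonos, Matzke, and Saff (2026) record it as unknown for $s<d-2$. Hardin, Saff, and Whitehouse (2012) obtained separation and covering for weighted short-range energies, $s>d$. Local laws are available for the Coulomb kernel (Armstrong & Serfaty, 2021; Rota Nodari & Serfaty, 2015) and for $d-2<s<d$ (Peilen & Serfaty, 2025), in regions where the density is bounded above and below.

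For rough measures, Colasanto, Focardi, Fornasier, and Mattesini (2026) found sharp rates for the minimal value of the discrepancy. Good nodes for doubling measures have also been constructed by other means (Dai & Feng, 2019; Marco, Massaneda, & Ortega-Cerdà, 2003). These results do not describe the minimizers of (1.1) locally.

The difficulty is that the spacing prescribed by a doubling measure can vary by powers of $n$, while the interaction has long range. Dense regions may therefore disturb sparse ones. This paper makes three contributions.

Firstly, for $-2<s\le0$ and every doubling measure, the minimizers have separation and covering of the correct local order. They integrate smooth functions with error $O(1/n)$ if $s<0$, and $O(\log n/n)$ if $s=0$.

Secondly, for positive $s$ below the reverse doubling exponent, we find an integral condition that gives the same geometry. It is necessary and sufficient when $s>d-2$. On $\mathbf S^2$ this decides the question for all $s>-2$ below that exponent.

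Thirdly, under these hypotheses the SNNs built on the minimizers satisfy a Jackson-type inequality for the weight itself, with a step adapted to it.

The proof descends through scales, as the local laws cited above do, but it is organized by mass and uses only moves of a single point. Its main step combines a Caccioppoli inequality with compactness, a classical scheme in regularity theory (Giaquinta, 1983). This step replaces the nondegeneracy lemma of the obstacle problem (Caffarelli, 1998) and needs no maximum principle.

Section 2 introduces the notation and states the lemmas. Section 3 contains the main results, and Section 4 the proofs.

## 2. Preliminaries

Throughout, $d\ge2$ and $-2<s<d$. We write $D(x,r)=\{y\in\mathbf S^d:|x-y|\le r\}$. The normalized surface measure is $\omega$, and $\operatorname{av}_DF$ is the $\omega$-average of $F$ over $D$.

### 2.1. Doubling weights

A probability measure $\mu$ on $\mathbf S^d$ is doubling if $\mu(D(x,2r))\le C\mu(D(x,r))$ for all $x$ and $r$. It need not have a density. Since the sphere is connected, doubling is equivalent to the existence of $0<\kappa\le d\le\gamma$ and $L\ge1$ such that
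$$L^{-1}(R/r)^{\kappa}\le\frac{\mu(D(x,R))}{\mu(D(x,r))}\le L(R/r)^{\gamma},\qquad 0<r\le R\le2.\tag{2.1}$$
We call $\kappa$ the reverse doubling exponent. Constants in $\lesssim$ and $\asymp$ may depend on $d,s,\kappa,\gamma,L$.

As in Christ (1991) and Marco et al. (2003), we use the radius function
$$\rho_t(x)=\min\{r:\mu(D(x,r))\ge t\},\qquad 0<t\le1.$$
It is positive and 1-Lipschitz, with $\mu(D(x,\rho_t(x)))\asymp t$ and $\rho_1=2$. By (2.1),
$$(t'/t)^{1/\gamma}\lesssim\rho_{t'}(x)/\rho_t(x)\lesssim(t'/t)^{1/\kappa},\qquad t\le t'\le 1.\tag{2.2}$$
Put $\ell=\ell_t(x,z)=\rho_t(x)+|x-z|$. Then $\rho_t(z)\le\ell$ and $\mu(D(x,\ell))\asymp\mu(D(z,\ell))$. Applying (2.1) at both centers gives
$$(\rho_t(x)/\ell)^{\gamma/\kappa}\lesssim\rho_t(z)/\ell\lesssim(\rho_t(x)/\ell)^{\kappa/\gamma}.\tag{2.3}$$

The condition that governs our problem is the finiteness of
$$[\mu]_s=\sup_{0<t\le1}\ \sup_{x\in\mathbf S^d}\ \rho_t(x)^d\int_{\mathbf S^d}\frac{\rho_t(z)^{-s}}{(\rho_t(x)+|x-z|)^{2d-s}}\,d\omega(z).\tag{2.4}$$
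When it is assumed, constants may also depend on an upper bound for $[\mu]_s$.

**Lemma 2.1.** *Let $\rho_t(x)\le r\le2$. For every $F\ge0$,*
$$\int\frac{F(y)\,d\omega(y)}{(r+|x-y|)^{2d-s}}\lesssim\int\frac{\operatorname{av}_{D(z,\rho_t(z))}F}{(r+|x-z|)^{2d-s}}\,d\omega(z).\tag{2.5}$$
*If $s>0$, then also*
$$\operatorname{av}_{D(x,r)}\rho_t^{-s}\lesssim r^{-s}\big(\mu(D(x,r))/t\big)^{s/d}.\tag{2.6}$$

**Lemma 2.2.** *If $s\gamma<d^2$, and in particular if $s\le0$, then $[\mu]_s\lesssim1$. If $s>0$ and $d\mu=c|x-x_0|^a\,d\omega$ with $a>-d$, then $[\mu]_s<\infty$ exactly when $s(d+a)<d^2$.*

### 2.2. Minimal Riesz energy points for a weight

From now on we assume $s<\kappa$. This is automatic for $s\le0$. For $s>0$ it cannot simply be omitted: the density $c|x-x_0|^{s-d}$ has $\kappa=s$, and its energy (1.1) is unbounded below.

Write $g(z)=g(|z|)$ and $G\pi(x)=\int g(x-y)\,d\pi(y)$. Since $\mu(D(x,r))\lesssim r^\kappa$, the function $G\mu$ is continuous and (1.1) has minimizers. For a configuration $x_1,\dots,x_n$, set
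$$\nu=\sum_i\delta_{x_i},\qquad\tau=\nu-n\mu,\qquad h=G\tau,\qquad h_i=G(\tau-\delta_{x_i}).$$
Note that $\int h\,d\omega=0$.

We call the configuration *one-point optimal* if its energy is finite and cannot be lowered by relocating a single point. Every minimizer has this property. It means that each $x_i$ minimizes $h_i$, that is,
$$h(y)\ge h_i(x_i)+g(y-x_i)\qquad\text{for all }y\text{ and }i.\tag{2.7}$$
All configurations below are one-point optimal.

### 2.3. Cap averages of the potential

Define the excess
$$U(x,r)=\min_{x_i\in D(x,r)}\ r^s\operatorname{av}_{D(x,r)}\big(h-h_i(x_i)-g(2r)\big),\qquad U(t)=\sup_xU(x,\rho_t(x)).$$
We set $U(x,r)=\infty$ if the cap contains no node. The averaged function is nonnegative on the cap, by (2.7) and because $g$ decreases. We also need the long-range quantity
$$T(x,r;c)=r^d\int\frac{|h(y)-c|}{(r+|x-y|)^{2d-s}}\,d\omega(y),\qquad c\in\mathbf R,$$
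and the function
$$\Phi(M)=\begin{cases}1,&s<0,\\ \log(2+M),&s=0,\\ (1+M)^{s/d},&s>0.\end{cases}$$

**Lemma 2.3.** *Suppose that $[\mu]_s$ and $U(t)$ are finite. Put*
$$c(x)=\max\{h_i(x_i):x_i\in D(x,\rho_t(x))\}+g(2\rho_t(x)).$$
*Then $T(x,\rho_t(x);c(x))\lesssim U(t)+1$. Moreover, for $\rho_t(x)\le r\le2$,*
$$\inf_cT(x,r;c)\lesssim(U(t)+1)\,\Phi\big(\mu(D(x,r))/t\big).$$

Fix $t_0\gtrsim1$ with $\rho_{t_0}\le1$ everywhere, as (2.2) allows. The next two lemmas start and continue an induction on the mass $t$.

**Lemma 2.4.** *As $n\to\infty$, we have $U(t_0)/n\to0$, uniformly over the configurations and over the measures satisfying (2.1).*

**Lemma 2.5.** *Suppose that $[\mu]_s<\infty$. There are constants $\varepsilon\in(0,1)$ and $\Lambda\ge2$ such that, for $t\le t_0$ with $nt\ge\Lambda$,*
$$U(t)\le\varepsilon nt\quad\Longrightarrow\quad U(t/2)\le\varepsilon nt/2.$$

## 3. Weighted energy points and a Jackson-type inequality for SNNs

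### 3.1. Geometry of the nodes

**Theorem 3.1.** *Let $\mu$ satisfy (2.1), let $-2<s<\kappa$, and suppose that $[\mu]_s<\infty$. Every one-point optimal configuration of $n\ge2$ points satisfies*
$$\min_i|x-x_i|\le C\rho_{1/n}(x)\quad(x\in\mathbf S^d),\qquad|x_i-x_j|\ge C^{-1}\rho_{1/n}(x_i)\quad(i\ne j).\tag{3.1}$$
*For $0<r\le2$ and every smooth $f$ supported in $D(x,r)$, it also satisfies*
$$\Big|\sum_{i=1}^nf(x_i)-n\int f\,d\mu\Big|\le C\,\Phi\big(n\mu(D(x,r))\big)\max_{0\le j\le d+2}r^j\|\nabla^jf\|_\infty.\tag{3.2}$$
*Here $C$ depends only on $d,s,\kappa,\gamma,L$ and an upper bound for $[\mu]_s$. For $-2<s\le0$, every doubling measure satisfies the hypotheses.*

For $s<0$, the error in (3.2) amounts to a bounded number of nodes, at every location and every scale. The uniform measure has $\kappa=\gamma=d$, so it is covered for all $-2<s<d$.

**Theorem 3.2.** *Let $\mu$ satisfy (2.1), and let $d-2<s<\kappa$. The following are equivalent.*

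1. *$[\mu]_s<\infty$.*
2. *All one-point optimal configurations satisfy (3.1) with a common constant.*
3. *For each $n\ge2$, some one-point optimal configuration satisfies (3.1) with a constant independent of $n$.*

For example, take the weight $|x-x_0|^a$ with $a\ge0$, and let $d-2<s<d$. The minimizers satisfy (3.1) uniformly in $n$ if and only if
$$a<\frac{d(d-s)}{s}.$$
For the kernel $|x-y|^{-1}$ on $\mathbf S^2$, the property already fails for the weight $1-x\cdot x_0$. For the logarithmic and distance kernels it holds for every doubling weight.

We do not decide whether $[\mu]_s<\infty$ is necessary when $0<s\le d-2$. The constant in Theorem 3.1 comes from a compactness argument and is not explicit.

### 3.2. Construction of the SNNs and error estimate

We use the architecture of Lin et al. (2015), with two changes. The pre-handling layer returns the least index $J(x)$ of a node nearest to $x$. The cap averages are taken with respect to $\mu$:
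$$f_i=\frac1{\mu(D_i)}\int_{D_i}f\,d\mu,\qquad D_i=D(x_i,\rho_{1/n}(x_i)).$$
Let $\sigma$ be sigmoidal, and choose $A>0$ so that $|\sigma(u)-H(u)|\le n^{-3}$ for $|u|\ge A/2$. Define
$$N^A_{n,\sigma}(x)=f_1+\sum_{i=1}^{n-1}(f_{i+1}-f_i)\,\sigma\big(A(J(x)-i-\tfrac12)\big).$$

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1 there is a constant $K$, with the same dependence as $C$, such that for $1\le p<\infty$ and $f\in L^p(\mu)$,*
$$\|f-N^A_{n,\sigma}\|_{L^p(\mu)}\le2\,\Omega_n(f),$$
*where*
$$\Omega_n(f)^p=n\iint_{|x-y|\le K\rho_{1/n}(x)}|f(x)-f(y)|^p\,d\mu(y)\,d\mu(x).$$

Thus $\Omega_n$ is an averaged modulus of continuity whose step is small where the weight is large. For instance, $|f(x)-f(y)|\le\mu(D(x,|x-y|))^\beta$ with $\beta>0$ gives the error $O(n^{-\beta})$.

## 4. Proofs

We use the following standard facts (Borodachov, Hardin, & Saff, 2019; Landkof, 1972).

**(F1)** If $\pi$ is a difference of two probability measures of finite energy on $\mathbf S^d$, then $\int G\pi\,d\pi\ge0$, with equality only for $\pi=0$.

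**(F2)** Let positive measures $\pi_k$, on $\mathbf S^d$ or on a fixed compact subset of $\mathbf R^d$, converge weakly to $\pi$. Their potentials converge in $L^1_{\rm loc}$, and $\liminf G\pi_k(y_k)\ge G\pi(y)$ whenever $y_k\to y$. If $\pi_k(B(y,r))\le Cr^\kappa$ for all $k,y,r$, the potentials are continuous and converge locally uniformly.

### 4.1. Proof of Lemma 2.1

Write $\rho=\rho_t$. Given $y$, the points $z$ with $|z-y|\le\rho(y)/2$ form a set of measure $\asymp\rho(y)^d$. For these points,
$$\rho(z)\asymp\rho(y),\qquad y\in D(z,\rho(z)),\qquad r+|x-z|\le2(r+|x-y|).$$
Fubini's theorem gives (2.5).

Next, $\mu(D(z,\rho(z)/2))\gtrsim t$. If $z\in D(x,r)$ and $|y-z|\le\rho(z)/2$, then $y\in D(x,2r)$ and $\rho(y)\asymp\rho(z)$. Hence
$$t\int_{D(x,r)}\rho^{-d}\,d\omega\lesssim\int_{D(x,r)}\rho(z)^{-d}\mu(D(z,\rho(z)/2))\,d\omega(z)\lesssim\mu(D(x,2r)).$$
Hölder's inequality gives (2.6). ∎

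### 4.2. Proof of Lemma 2.2

If $s\le0$, the integrand in (2.4) is at most $\ell_t(x,z)^{-2d}$, so $[\mu]_s\lesssim1$. If $s>0$, then by (2.6) and (2.1) the region $\ell_t(x,z)\asymp2^j\rho_t(x)$ contributes $\lesssim2^{-j(d-s\gamma/d)}$. These terms are summable when $s\gamma<d^2$.

For the power weight, $\mu(D(x,r))\asymp r^d(r+|x-x_0|)^a$. We may therefore take $\gamma=\max(d,d+a)$, which proves sufficiency.

Suppose that $s(d+a)\ge d^2$, so that $a>0$. Put $r=\rho_t(x_0)$. Then $\rho_t(z)^d|z-x_0|^a\lesssim t\asymp r^{d+a}$. The expression in (2.4) at $x=x_0$ is thus
$$\gtrsim\int_1^{1/r}u^{s(d+a)/d-d-1}\,du,$$
which tends to infinity as $t\to0$. ∎

### 4.3. Proof of Lemma 2.3

Write $\rho=\rho_t$, $U=U(t)$ and $D_z=D(z,\rho(z))$. By definition,
$$h\ge c(z)\ \text{ on }D_z,\qquad\operatorname{av}_{D_z}(h-c(z))\le U\rho(z)^{-s}.\tag{4.1}$$

*Case $s\le0$.* Let $\ell=\ell_t(x,z)$. A point of $D_x$ and a point of $D_z$ are at distance at most $2\ell$. Apply (2.7) to the node defining $c(z)$, and average over $D_x$. This gives
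$$c(x)+U\rho(x)^{-s}\ge c(z)-g(2\rho(z))+g(2\ell).$$
The same inequality holds with $x$ and $z$ exchanged and with the same $\ell$. Together with (4.1) and (2.3), we obtain
$$\operatorname{av}_{D_z}|h-c(x)|\lesssim(U+1)\times\begin{cases}\ell^{-s},&s<0,\\1+\log(\ell/\rho(x)),&s=0.\end{cases}$$
By (2.5), $T(x,r;c(x))\lesssim U+1$ when $s<0$. When $s=0$ there is an additional factor $1+\log(r/\rho(x))$, which is $\lesssim\Phi(\mu(D(x,r))/t)$ by (2.1).

*Case $s>0$.* Let $m=\min h$. Since $g>0$, (2.7) gives $h_i(x_i)\le m$ for all $i$. By (4.1),
$$\operatorname{av}_{D_z}(h-m)+|c(z)-m|\lesssim(U+1)\rho(z)^{-s}.$$
It follows from (2.5) that
$$T(x,r;m)\lesssim(U+1)\,r^d\int\rho(z)^{-s}(r+|x-z|)^{s-2d}\,d\omega(z).$$
For $r=\rho(x)$ this is $\lesssim U+1$. Replacing $m$ by $c(x)$ adds $\lesssim r^s|c(x)-m|\lesssim U+1$, which proves the first assertion.

For general $r$, put $t'=\mu(D(x,r))$. Then $\rho_{t'}(x)\le r\lesssim\rho_{t'}(x)$, and (2.6) gives
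$$\operatorname{av}_{D(z,\rho_{t'}(z))}\rho^{-s}\lesssim(t'/t)^{s/d}\rho_{t'}(z)^{-s}.$$
Applying (2.5) and (2.4) at level $t'$ proves the second assertion. ∎

### 4.4. Proof of Lemma 2.4

Take any sequence of admissible measures $\mu$ and configurations with $n\to\infty$. After passing to a subsequence, $\mu\to\mu_\infty$ and $\nu/n\to\nu_\infty$ weakly. Integrate $h_i(x_i)\le h_i(y)$ against $\mu$, and sum over $i$. The result is
$$\frac1{n^2}\sum_{i\ne j}g(x_i-x_j)-\frac2n\int G\mu\,d\nu+\int G\mu\,d\mu\le\frac Cn.$$
By lower semicontinuity and (F2), $\nu_\infty$ has finite energy and $\nu_\infty-\mu_\infty$ has nonpositive energy. Hence $\nu_\infty=\mu_\infty$ by (F1).

Now (F2) gives $h/n\to0$ in $L^1(\omega)$ and $\liminf\min_ih_i(x_i)/n\ge0$. The measure $\mu_\infty$ has full support, and $\rho_{t_0}\gtrsim1$. So eventually every cap $D(x,\rho_{t_0}(x))$ contains a node, and $U(t_0)/n\to0$. ∎

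### 4.5. Two auxiliary lemmas in $\mathbf R^d$

Let $B_R$ be the open ball of radius $R$ about the origin. Put $\alpha=(d-s)/2$, and let $P$ be the positive multiple of $(-\Delta)^\alpha$ for which $g*P\varphi=\varphi$ for all $\varphi\in C_c^\infty(\mathbf R^d)$. We have $\int P\varphi=0$, and
$$|P\varphi(\xi)|\lesssim\|\varphi\|_{C^{d+2}}(1+|\xi|)^{s-2d}\qquad\text{if }\operatorname{supp}\varphi\subset B_{11}.$$
Thus $PF$ is defined by duality whenever
$$\|F\|_*=\int|F(\xi)|(1+|\xi|)^{s-2d}\,d\xi<\infty.$$
It is smooth on open sets where $F$ is smooth. Outside the support of $F$,
$$PF(\xi)=c'\int F(\eta)|\xi-\eta|^{s-2d}\,d\eta,\tag{4.2}$$
where $c'$ depends on $d$ and $s$, and $c'<0$ if $s>d-2$.

Fix $x\in\mathbf S^d$ and $0<r\le1$, and rotate $x$ to the north pole. We use the stereographic coordinates
$$\Pi\xi=\frac{(r\xi,\ 1-r^2|\xi|^2/4)}{w(\xi)},\qquad w(\xi)=1+r^2|\xi|^2/4.$$
Then $|\Pi\xi-\Pi\eta|=r|\xi-\eta|/\sqrt{w(\xi)w(\eta)}$ and $\Pi B_1\subset D(x,r)\subset\Pi B_{3/2}$. Consequently, for $s\ne0$,
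$$r^sw(\xi)^{-s/2}g(\Pi\xi-\Pi\eta)=w(\eta)^{s/2}g(\xi-\eta).\tag{4.3}$$
For $s=0$ the right side has the additional term $\frac12\log(w(\xi)w(\eta))-\log r$.

For a measure $\pi$ on the sphere, let $\tilde\pi$ be its pullback by $\Pi$, multiplied by $w^{s/2}$. Fix $\chi\in C_c^\infty(B_{10})$ with $0\le\chi\le1$ and $\chi=1$ on $B_9$.

**Lemma 4.1.** *Let $v=r^sw^{-s/2}(h\circ\Pi-c)$ and $T=T(x,r;c)$.*

(a) *We have $\|v\|_*\asymp T$ and $Pv=\tilde\tau-b$, where $\|b\|_{C^l(B_{11})}\le C_lT$ for every $l$. If $s>0$ and $c\le0$, then $b\le0$. In particular,*
$$\Big|\int\varphi\,d\tilde\tau\Big|\lesssim\|\varphi\|_{C^{d+2}}\,T,\qquad\varphi\in C_c^\infty(B_{11}).\tag{4.4}$$

(b) *On $B_8$ we have $v=g*(\chi\tilde\tau)+q$, where $\|q\|_{C^l(B_8)}\le C_lT$ for every $l$.*

**Proof.** In these coordinates $d\omega=c_dr^dw^{-d}d\xi$ and $r+|x-\Pi\xi|\asymp r(1+|\xi|)w^{-1/2}$. This gives $\|v\|_*\asymp T$.

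If $s\ne0$, then $G\omega$ is a constant $V$ with the sign of $s$, and $h-c=G(\tau-(c/V)\omega)$. Integrating (4.3) against $P\varphi(\xi)$ gives the equation with $b=(c/V)\tilde\omega$. A node at $-x$ contributes only a constant to $v$, which $P$ annihilates. Since $h$ has mean zero, $|c|r^d\le r^d\int|h-c|\,d\omega\lesssim T$. This gives the bounds on $b$.

If $s=0$, the additional terms in (4.3) disappear because $\int P\varphi=0$ and $\tau(\mathbf S^d)=0$. Then $b=0$. This proves (a).

For $y\in B_8$, let $k_y=P\big((1-\chi)g(y-\cdot)\big)$. This function is smooth, and $P(\chi g(y-\cdot))=\delta_y-k_y$. For $|\xi|>11$, (4.2) gives
$$k_y(\xi)=-c'\int\chi(y-z)g(z)|\xi-y+z|^{s-2d}\,dz.$$
Hence $k_y(\xi)$ and each of its $y$-derivatives are $O((1+|\xi|)^{s-2d})$ on all of $\mathbf R^d$. Test the equation in (a) with $\chi\,(g*\varphi)$, where $\varphi\in C_c^\infty(B_8)$. We obtain
$$v(y)=g*(\chi\tilde\tau)(y)-g*(\chi b)(y)+\int vk_y$$
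almost everywhere in $B_8$, and by continuity everywhere off the nodes. The last two terms form $q$. ∎

Suppose that $x_i=\Pi\xi_i$ with $\xi_i\in B_8$. Let $v^i$ denote the right side of (b) with the atom of $x_i$ removed. By (4.3), for every $s$,
$$v^i(\xi_i)=r^sw(\xi_i)^{-s/2}\big(h_i(x_i)+g(2r)-c\big)+O(1).\tag{4.5}$$

The next lemma is the main estimate. It says that a small solution of the limiting obstacle problem is much smaller in the interior.

**Lemma 4.2.** *Let $\nu',\mu'$ be finite positive measures with compact support in $\mathbf R^d$. Suppose that $\mu'(B(y,r))\lesssim r^\kappa$ for all $y,r$. For $y\in B_3$, suppose also that $\mu'(B(y,1))\gtrsim1$ and*
$$(R/r)^\kappa\lesssim\frac{\mu'(B(y,R))}{\mu'(B(y,r))}\lesssim(R/r)^\gamma,\qquad0<r\le R\le1.$$
*Let $F\in L^1(\mathbf R^d)$ equal $g*(\nu'-\mu')$ plus a smooth function on $B_4$. Assume that*

- *$F\ge0$ almost everywhere on $B_4$;*
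- *$F\le0$ on $B_4\cap\operatorname{supp}\nu'$;*
- *$PF=\nu'-\mu'+b$ on $B_3$, with $b$ bounded.*

*Then $F=0$ on $B_4\cap\operatorname{supp}\nu'$. Moreover, with $\Theta=\|F\|_{L^1}+\|b\|_{L^\infty(B_3)}$, for every $\eta>0$,*
$$\int_{B_{3/2}}F\le\eta\,\Theta+C_\eta\Theta^2.\tag{4.6}$$

**Proof.** Write $\|\cdot\|_\beta$ for the Sobolev norm of $H^\beta(\mathbf R^d)$.

*Step 1: finite energy.* The potential $|g|*\nu'$ is bounded on compact subsets of $B_4\cap\operatorname{supp}\nu'$. On bounded sets, standard mollifications of $g$ are dominated by $C(1+|g|)$. So on those compact subsets the mollifications of $F$ converge to $F$ pointwise and boundedly. They are nonnegative, and hence $F=0$ there.

The Bessel kernel of order $2\alpha$ is locally dominated by $C(1+|g|)$. Therefore $\mu'$ and $\nu'|_{B_{7/2}}$ belong to $H^{-\alpha}$, and $F\in H^\alpha_{\rm loc}(B_{7/2})$. The bounded convergence above also shows that
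$$\langle\nu',\psi F\rangle=0,\qquad\psi\in C_c^\infty(B_3).\tag{4.7}$$

*Step 2: a Caccioppoli inequality.* For $j\ge0$ let $R_j=3-2^{-j}$. Choose smooth $0\le\psi_j\le1$, equal to $1$ on $B_{R_j}$ and supported in $B_{(R_j+R_{j+1})/2}$, with derivatives of order $l$ bounded by $C_l2^{jl}$. Put
$$F_j=\psi_jF,\qquad Y_j=\|F_j\|_\alpha^2+\langle\mu',\psi_jF_j\rangle.$$
Both terms of $Y_j$ are nonnegative. Below, $C_1$ and $C_2$ are constants independent of $j$, which we enlarge as needed.

By (4.2), $|P(F-F_{j+1})|\le C_1^{j+1}\Theta$ on $\operatorname{supp}\psi_j$. Testing the equation with $\psi_jF_j$ and using (4.7) gives
$$\langle PF_{j+1},\psi_jF_j\rangle+\langle\mu',\psi_jF_j\rangle\le C_1^{j+1}\Theta^2.\tag{4.8}$$

Let $\alpha'=\max(\alpha-1,0)$ and $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. For some $l=l(\alpha)$,
$$\big||\zeta|^{2\alpha}-|\zeta'|^{2\alpha}\big|\lesssim\langle\zeta-\zeta'\rangle^l\langle\zeta\rangle^{\alpha}\langle\zeta'\rangle^{\alpha'}.$$
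Since $\psi_jF_{j+1}=F_j$, Plancherel's theorem and Young's convolution inequality yield
$$|\langle PF_{j+1},\psi_jF_j\rangle-\langle PF_j,F_j\rangle|\le C_1^{j+1}\|F_{j+1}\|_{\alpha'}\|F_j\|_\alpha.$$
We also have $\|F_j\|_\alpha^2\lesssim\langle PF_j,F_j\rangle+\Theta^2$. Inserting these bounds in (4.8) gives
$$Y_j\le C_1^{j+1}\big(\|F_{j+1}\|_{\alpha'}^2+\Theta^2\big).$$

Splitting frequencies at $R\ge1$ shows that
$$\|F_{j+1}\|_{\alpha'}^2\le R^{-2(\alpha-\alpha')}Y_{j+1}+CR^{d+2\alpha'}\Theta^2.$$
Given $0<\delta<1$, choose $R^{2(\alpha-\alpha')}=C_1^{j+1}/\delta$. Then
$$Y_j\le\delta Y_{j+1}+C_\delta C_2^j\Theta^2,$$
with $C_2$ independent of $\delta$. Step 1 gives $Y_j\le C_FC_2^j$ for some finite $C_F$. Taking $\delta=1/(2C_2)$ and iterating, we conclude that
$$Y_0\lesssim\Theta^2.\tag{4.9}$$

*Step 3: passage from $\mu'$ to Lebesgue measure.* Choose $\vartheta\in C_c^\infty(B_{7/4})$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $B_{3/2}$. For a grid of cubes $Q$ of small side $a$, define
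$$\pi_a=\sum_{Q\cap\operatorname{supp}\vartheta\ne\emptyset}\Big(\int_Q\vartheta\Big)\frac{\mu'|_Q}{\mu'(Q)}.$$
The assumptions on $\mu'$ give $\pi_a\le C_a\psi_0\mu'$. They also give $\pi_a(B(y,r))\lesssim a^d(r/a)^\kappa$ for $r\le a$, while $\pi_a(B(y,r))\lesssim r^d$ for $r\ge a$. Hence $\pi_a(B(y,r))\lesssim r^\kappa$ uniformly in $a$.

Because $d-2\alpha=s<\kappa$, the measures $\pi_a$ are uniformly bounded in $H^{-\beta}$ for some $\beta<\alpha$. Moreover, $|\hat\pi_a(\zeta)-\hat\vartheta(\zeta)|\lesssim a|\zeta|$. It follows that $\|\pi_a-\vartheta\|_{-\alpha}\to0$ as $a\to0$, uniformly in $\mu'$. Since $F_0\ge0$,
$$\int\vartheta F_0\le C_a\langle\mu',\psi_0F_0\rangle+\|\pi_a-\vartheta\|_{-\alpha}\|F_0\|_\alpha.$$
For $a$ small enough, (4.9) gives (4.6). ∎

### 4.6. Proof of Lemma 2.5

Fix a small $\varepsilon$, to be specified below. The implied constants do not depend on it. If no $\Lambda$ works, there is a sequence of admissible measures, configurations, levels $t$ and centers $x$ with $M=nt\to\infty$ and
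$$U(t)\le\varepsilon M,\qquad U(x,r')>\varepsilon M/2,\qquad r'=\rho_{t/2}(x).\tag{4.10}$$
We suppress the index of the sequence. Put $r=\rho_t(x)$. By (2.2), $\theta r\le r'\le r$ for a constant $\theta\in(0,1)$.

Apply Lemma 4.1 with $c=c(x)$. Lemma 2.3 gives $\|v\|_*\asymp T\lesssim\varepsilon M$ for large $M$. The measures $n\chi\tilde\mu/M$ have bounded mass, and by (4.4) so do the measures $\chi\tilde\nu/M$.

Pass to a subsequence along which these measures converge weakly to $\mu'$ and $\nu'$, respectively, $r$ converges in $[0,1]$, and $q/M$ converges smoothly. We keep the letter $w$ for the limit of the functions $w$. The map $\Pi/r$ is uniformly bi-Lipschitz on $B_{10}$, so $\mu'$ satisfies the assumptions of Lemma 4.2. By (F2),
$$v/M\to v_\infty=g*(\nu'-\mu')+q_\infty\quad\text{in }L^1_{\rm loc}(B_8).$$

For the nodes $x_i=\Pi\xi_i$ with $\xi_i\in B_4$, put
$$\lambda_i=M^{-1}r^s\big(h_i(x_i)+g(2r)-c\big).$$
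One of these numbers is zero, by the definition of $c$. On $B_4$, (2.7) gives $h\circ\Pi\ge h_i(x_i)+g(8r)$, and hence
$$v/M\ge w^{-s/2}(\lambda_i-C/M).$$
Along a further subsequence, therefore, $\max_i\lambda_i\to\lambda$ with $0\le\lambda\lesssim\varepsilon$. The function $u=v_\infty-\lambda w^{-s/2}$ is nonnegative almost everywhere on $B_4$.

Each $\xi\in B_4\cap\operatorname{supp}\nu'$ is a limit of nodes $\xi_i$. Removing one atom does not change the weak limit $\nu'$. Thus (4.5) and (F2) give, along these nodes,
$$w(\xi)^{s/2}v_\infty(\xi)\le\liminf\lambda_i\le\lambda.\tag{4.11}$$
In particular, $u(\xi)\le0$.

Take a fixed cutoff $\psi\in C_c^\infty(B_8)$ equal to $1$ on $B_4$, and set $F=\psi u$. On $B_3$, the functions $b/M$, $P((1-\psi)v)/M$ and $\lambda P(\psi w^{-s/2})$ are all $O(\varepsilon)$. Passing to the limit in Lemma 4.1(a), we find that $F$ satisfies the hypotheses of Lemma 4.2 with $\Theta\lesssim\varepsilon$. Hence
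$$\int_{B_{3/2}}u\lesssim\eta\varepsilon+C_\eta\varepsilon^2.\tag{4.12}$$

Test the equation for $F$ with a fixed nonzero $\varphi\ge0$ in $C_c^\infty(B_\theta)$. For small $\varepsilon$,
$$\int\varphi\,d\nu'\ge\int\varphi\,d\mu'-C\varepsilon>0.$$
So some $\xi\in B_\theta$ lies in $\operatorname{supp}\nu'$, and $u(\xi)=0$ by Lemma 4.2. Nodes with $\xi_i\to\xi$ eventually lie in $D(x,r')$. For them, (4.11) shows that $\lambda_i\to\lambda$.

Use these nodes in the definition of $U(x,r')$. Since $g(2r')\ge g(2r)$ and $r'\asymp r$,
$$\limsup\frac{U(x,r')}M\lesssim\limsup\int_{B_{3/2}}\Big|w^{s/2}\frac vM-\lambda_i\Big|\lesssim\int_{B_{3/2}}u.$$
By (4.12), the left side is less than $\varepsilon/2$ if we choose first $\eta$ and then $\varepsilon$ small enough. This contradicts (4.10). ∎

### 4.7. Proof of Theorem 3.1

*Covering.* By Lemma 2.4 there is $n_0$ such that $nt_0\ge\Lambda$ and $U(t_0)\le\varepsilon nt_0$ for $n\ge n_0$. For such $n$, repeated use of Lemma 2.5 produces a level $t_1$ with
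$$\Lambda/2\le nt_1<\Lambda,\qquad U(t_1)\le\Lambda.$$
Every cap $D(x,\rho_{t_1}(x))$ therefore contains a node. Since $\rho_{t_1}\asymp\rho_{1/n}$, the covering bound follows. Lemma 2.3 also gives
$$\inf_cT(x,r;c)\lesssim1\qquad\text{if }r\asymp\rho_{1/n}(x).\tag{4.13}$$
For $n<n_0$, both conclusions follow from $\rho_{1/n}\gtrsim1$ and $\|h\|_{L^1(\omega)}\lesssim n$.

*Separation.* Use the coordinates centered at $x=x_i$, with $r=\rho_{1/n}(x_i)/2$. By (4.4) and (4.13), the number of nodes in $\Pi B_{10}$ is at most a constant $N_0$. Transferring Lemma 4.1(b) to the sphere by (4.3) gives, on $\Pi B_8$,
$$h_i=G\big((\chi\circ\Pi^{-1})(\tau-\delta_{x_i})\big)+q_1,\qquad|\nabla^2(q_1\circ\Pi)|\lesssim r^{-s}.$$
For $s=0$, the function $q_1\circ\Pi$ includes a multiple of $\log w$, whose coefficient is bounded by (4.4).

Let $\delta>0$ be small, let $e$ be a unit vector, and put $y_\pm=\Pi(\pm\delta e)$. Consider the normalized second difference
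$$SF=(\delta r)^s\big(F(y_+)+F(y_-)-2F(x_i)\big).$$
One-point optimality gives $Sh_i\ge0$. We estimate the contributions to $Sh_i$, with a parameter $K\ge8$.

- The smooth part satisfies $|Sq_1|\lesssim\delta^{s+2}$.
- If $|z-x_i|\ge2\delta r$, Taylor's formula gives $|Sg(\cdot-z)|\lesssim(\delta r/|z-x_i|)^{s+2}$.
- If $|z-x_i|\le\delta r/K$, then $Sg(\cdot-z)\le2(\delta r)^s\big(g(\delta r/2)-g(\delta r/4)\big)=-c_0$, with $c_0>0$ depending only on $s$.

It remains to estimate the contribution of $n\mu$. We have $n\mu(D(y,\varrho))\lesssim(\varrho/r)^\kappa$ for $y\in D(x_i,r)$ and $\varrho\le10r$. On $D(x_i,2\delta r)$, subtract $g(3\delta r)$ from each of the three kernels. This cap then contributes at most
$$C(\delta r)^s\int_0^{3\delta r}(\varrho/r)^\kappa\varrho^{-s-1}\,d\varrho\lesssim\delta^\kappa.$$
Summing the Taylor bound over dyadic annuli shows that the rest contributes $O(\delta^{\min(\kappa,s+2)}\log(1/\delta))$.

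Suppose now that another node lies within $\delta r/K$ of $x_i$, and that no node has distance from $x_i$ in $(\delta r/K,K\delta r)$. Then
$$0\le Sh_i\le-c_0+CN_0K^{-s-2}+o(1)\qquad(\delta\to0).$$
Choose $K$ large and then $\delta_0$ small, so that this is impossible for $\delta\le\delta_0$. The values $\delta=\delta_0K^{-2l}$, $0\le l\le N_0$, give disjoint intervals $(\delta r/K,K\delta r)$. One of these contains no distance from $x_i$ to a node. Hence $|x_j-x_i|\ge\delta_0K^{-2N_0-1}r$ for all $j\ne i$.

*Cubature.* Estimate (3.2) is trivial for $n<n_0$, so let $n\ge n_0$. If $r<\rho_{t_1}(x)$, the cap contains $O(1)$ nodes by separation and (2.3), and $n\mu(D(x,r))\lesssim1$. If $\rho_{t_1}(x)\le r\le1$, apply (4.4) to $\varphi=w^{-s/2}f\circ\Pi$ and use Lemma 2.3 at level $t_1$. For $r>1$, use a fixed partition of unity subordinate to caps of radius $1$. ∎

### 4.8. Proof of Theorem 3.2

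Theorem 3.1 gives (1)⇒(2), and (2)⇒(3) holds because minimizers exist. Assume (3). In this proof constants may depend on the constant in (3.1), and no bound on $[\mu]_s$ is used.

Write $\rho=\rho_{1/n}$, $\ell=\ell_{1/n}$, $m=\min h\le0$ and $T(x,r)=T(x,r;m)$. Since $s>d-2\ge0$, (2.7) gives $h_i(x_i)\le m$ for all $i$. We show that $T(x,\rho(x))\asymp1$ for large $n$, and then deduce (1).

*Upper bound.* Let $K$ be a large constant, let $r=\rho_{K/n}(x)$, and take $n$ so large that $r\le1$. Apply Lemma 4.1 with $c=m$. Then $v\ge0$ and $Pv\ge-n\tilde\mu$.

Fix a nonzero $\varphi\ge0$ in $C_c^\infty(B_{1/2})$. Since $c'<0$ in (4.2),
$$P\varphi(\xi)\le C\mathbf 1_{B_1}(\xi)-C^{-1}(1+|\xi|)^{s-2d}.$$
Testing with $\varphi$ gives
$$T(x,r)\lesssim\int_{B_1}v+K.\tag{4.14}$$

At each node $\xi_i\in B_2$, (4.5) gives $v^i(\xi_i)\le C$. The other nodes contribute positively to $v^i$, and $g*(n\chi\tilde\mu)\lesssim K$. Therefore $q(\xi_i)\le CK$.

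By covering and (2.2), every point of $B_1$ is within $CK^{-1/\gamma}$ of such a node. The gradient bound in Lemma 4.1(b) now yields
$$q\le CK+CK^{-1/\gamma}T(x,r)\quad\text{on }B_1.$$
By separation and (2.3), $\Pi B_{10}$ contains at most $C_K$ nodes. Hence
$$\int_{B_1}v\le C_K+CK^{-1/\gamma}T(x,r).$$
For $K$ large, the last term is absorbed in (4.14). Since $r\asymp\rho(x)$, we obtain
$$T(x,\rho(x))\lesssim1.\tag{4.15}$$

*Lower bound.* Given $z$, choose a node with $|x_i-z|\lesssim\rho(z)$. Let $r''=\theta\rho(x_i)$ for a small constant $\theta$. In the coordinates for $(x_i,r'')$, take a fixed $\varphi\in C_c^\infty(B_1)$ with $0\le\varphi\le1$ and $\varphi(0)=1$. Then
$$\int\varphi\,d\tilde\tau\ge1-C\theta^\kappa\ge\tfrac12.$$
By (4.4), $T(x_i,r'')\gtrsim1$. By (2.3), the kernels defining $T(x_i,r'')$ and $T(z,\rho(z))$ are comparable. Thus
$$T(z,\rho(z))\gtrsim1.\tag{4.16}$$

*Conclusion.* By (2.3),
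$$\int\rho(z)^{d-s}\ell(x,z)^{s-2d}\,d\omega(z)\lesssim\int\Big(\frac{\rho(x)}{\ell(x,z)}\Big)^{(d-s)\kappa/\gamma}\frac{d\omega(z)}{\ell(x,z)^d}\lesssim1.$$
We have $\ell(z,y)\asymp\ell(y,z)$, and one of $\ell(x,z)$, $\ell(z,y)$ is at least $\ell(x,y)/2$. It follows that
$$\int\rho(z)^{d-s}\ell(x,z)^{s-2d}\ell(z,y)^{s-2d}\,d\omega(z)\lesssim\ell(x,y)^{s-2d}.$$
Using (4.16), Fubini's theorem and (4.15), we conclude that
$$\begin{aligned}\rho(x)^d\int\rho(z)^{-s}\ell(x,z)^{s-2d}\,d\omega(z)&\lesssim\rho(x)^d\int\rho(z)^{-s}\,T(z,\rho(z))\,\ell(x,z)^{s-2d}\,d\omega(z)\\&\lesssim T(x,\rho(x))\lesssim1.\end{aligned}$$
This bounds the expression in (2.4) at $t=1/n$ for all large $n$. By (2.2), the bound extends to all $t\in(0,1]$. ∎

### 4.9. Proof of Theorem 3.3

Call two nodes adjacent if their closed Voronoi cells meet. By covering and (2.3), we can choose $K$ so that $|x-y|\le K\rho_{1/n}(x)$ in each of two situations: when $y\in D_{J(x)}$, and when $x\in D_i$, $y\in D_j$ for adjacent nodes $x_i,x_j$.

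Since $\mu(D_i)\ge1/n$, Jensen's inequality gives
$$\int|f(x)-f_{J(x)}|^p\,d\mu(x)\le\Omega_n(f)^p.$$
For adjacent nodes it also gives $|f_i-f_j|^p\le n\,\Omega_n(f)^p$. The adjacency graph is connected, so $|f_{i+1}-f_i|\le n^2\Omega_n(f)$ for every $i$.

If $\sigma$ is replaced by $H$, the sum defining the network telescopes to $f_{J(x)}$. By the choice of $A$,
$$|N^A_{n,\sigma}(x)-f_{J(x)}|\le n^{-3}\sum_{i=1}^{n-1}|f_{i+1}-f_i|\le\Omega_n(f).$$
The triangle inequality completes the proof. ∎
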